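# Learning Hermite-Tail Targets from Gaussian Samples: Exact Minimax Exponents and the Limit of Mean-Field Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a target with decaying Hermite coefficients can be learned from $n$ Gaussian inputs with noisy labels. For coefficients of order $e^{-\tau k}$, Xodarev (2026) states the rate $(\log n)^3/n$ for wide sigmoid networks and every $\tau>0$. We prove four results that locate the true limits.

First, the minimax risk has a phase transition at $\tau=1$. Above it, the rate is $1/n$ up to logarithms. Below it, the rate is $n^{-\gamma(\tau)}$ with $\gamma(\tau)<1$. We compute $\gamma(\tau)$ exactly by solving a free-boundary problem in the complex plane.

Second, learning a polynomial of degree $m$ takes $K_*^{m+o(m)}$ samples, for an explicit constant $K_*\approx2.08$. Third, for coefficients of order $k^{-\beta}$ the minimax rate is $(\log n)^{1-2\beta}$, so no power of $n$ is attainable.

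Fourth, the entropy-regularized mean-field sigmoid network has the exact exponent $\tanh\tau$ in dimension one. It is polynomially suboptimal for every $\tau$, even with noiseless labels and a temperature chosen in hindsight.

**Keywords.** Hermite expansion; random design; minimax lower bound; obstacle problem; mean-field neural networks.

**MSC 2020 classification.** Primary: 62G08, 62C20. Secondary: 68T07, 31A15, 33C45.

## 1 Introduction

### 1.1 The sampling gap

Theorem 6.1 of Xodarev (2026) splits the error of a wide two-layer network into four terms. Two of them are obtained by counting Hermite modes. Keeping $S$ modes is charged a statistical cost of order $S(\log n)^2/n$ and, at temperature $\lambda$, a regularization cost of order $\lambda S$.

For exponential coefficient tails this gives the rate $(\log n)^3/n$ (Corollary 6.10 there), lowered to $(\log n)^2/n$ for bounded activations (Corollary 6.12). For tails of order $k^{-\beta}$ it gives $n^{-\beta/(\beta+1)}$ up to logarithms (Corollary 6.9). We ask what the best rates on these classes are.

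Counting modes ignores where they live. The mode of degree $k$ spreads its Gaussian $L^2$ mass over $|x|\le2\sqrt k$, while the sample covers only $|x|\le\sqrt{2\log n}$. Beyond degree $\frac12\log n$, a learner must extrapolate. Analyticity makes some extrapolation possible, and the problem is to find exactly how much.

### 1.2 The contribution

Theorem A gives the minimax exponent for exponential tails in every fixed dimension. For $\tau>1$ and $d=1$, the stated rate can be improved to $(\log n)/n$ and no further. For $\tau<1$, no estimator attains the stated rate uniformly on the class.

Theorem B finds the sample threshold for polynomial targets. The statistical cost of $m$ modes is exponential in $m$, and we identify the base.

Theorem C gives the minimax rate for polynomial tails, up to constants.

Theorem D treats the entropy-regularized network itself. Its worst-case regularization cost is $\lambda^{\tanh\tau}$ up to logarithms, where mode counting predicts $\lambda\log(1/\lambda)$.

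The lower bounds in Theorems A–C use single-index targets with known direction. They apply to every estimator, and so to networks of any width, activation and training time. No result of Xodarev (2026) is used in the proofs.

### 1.3 The exponent hierarchy

For $0<\tau<1$, the results combine into the chain
$$\tanh\tau<\tau\le\gamma(\tau)<1 .$$
The first exponent belongs to the regularized network. The second is obtained by fitting only the modes that the sample covers. The third is optimal, and the last is the prediction of mode counting.

### 1.4 Relation to the literature

In Gaussian white noise, analytic classes have nearly parametric rates (Golubev, Levit and Tsybakov, 1996). For random design, the closest general result is that of Pathak, Wainwright and Xiao (2024). They characterize minimax risks over ellipsoids through a variational functional of the random Gram matrix. We know of no evaluation of that functional for Hermite classes.

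Tang and Zhou (2014) document the instability of Hermite least squares under Gaussian sampling. Cohen and Migliorati (2017) remove it by changing the sampling law, which is not an option here. Hypercontractivity is the usual way to show that exponentially many samples suffice for degree $m$. To our knowledge, the transition at $\tau=1$, the exponent $\gamma(\tau)$, the constant $K_*$ and the network exponent are new.

Sharp power laws for analytic continuation in a given domain are due to Demanet and Townsend (2019) and Grabovsky and Hovsepyan (2020). Batenkov, Demanet and Mhaskar (2019) extrapolate entire functions using weighted potential theory. In Theorem A the domain is itself unknown.

Several of our tools are borrowed. The least-squares step follows Cohen, Davenport and Leviatan (2013). Combining an obstacle problem with Hörmander's estimate is standard for weighted spaces of entire functions; see Berman (2009). We find the free boundary through its Schwarz function (Davis, 1974). The comparison function in Theorem B is a weighted Green function in the sense of Saff and Totik (1997).

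### 1.5 Organization

Section 2 sets up the model and proves three lemmas. Sections 3–6 prove Theorems A–D. Section 7 compares the rates and hypotheses with those of the source, and Section 8 lists open problems. Appendix A states the cited facts F1–F6.

## 2 Notation, target classes, and the sampling window

### 2.1 Data and risk

Fix $d\ge1$ and let $\rho_X=\mathcal N(0,I_d)$. We observe $n$ independent pairs
$$X_i\sim\rho_X,\qquad Y_i=f(X_i)+\xi_i,$$
where $\xi_i\sim\mathcal N(0,1)$ is independent of $X_i$. Write $\|\cdot\|$ for the norm of $L^2(\rho_X)$. The minimax risk of a class $\mathcal C$ is
$$\mathfrak M_n(\mathcal C)=\inf_{\hat f}\sup_{f\in\mathcal C}\mathbb E\|\hat f-f\|^2 .$$

### 2.2 Target classes

Let $f=\sum_{k\ge0}f_k$ be the decomposition by Hermite degree, and let $f_{\le m}=\sum_{k\le m}f_k$. Let $V_m$ be the space of polynomials of degree at most $m$. For $\tau>0$ and $\beta>1/2$, define
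$$\begin{aligned}
\mathcal E_\tau&=\{f:\|f_k\|\le e^{-\tau k}\text{ for all }k\},\\
\mathcal B_\beta&=\{f:\|f_k\|\le(k+1)^{-\beta}\text{ for all }k\},\\
\mathcal U_m&=\{f\in V_m:\|f\|\le1\}.
\end{aligned}$$
The orthonormal Hermite polynomials in one variable are denoted by $h_k$. For a single-index target $f(x)=g(\langle\omega,x\rangle)$ with $|\omega|=1$, one has $\|f_k\|=|\langle g,h_k\rangle|$.

### 2.3 Conventions

Positive constants $c,C$ depend only on fixed parameters such as $d,\tau,\beta$, and $n$ is always large. We write $a_n\doteq b_n$ if $(\log n)^{-C}\le a_n/b_n\le(\log n)^C$.

The radius $R$ and the scale $L$ are always related by $L=R^2/2$. Put
$$\|f\|_R^2=\int_{|x|\le R}f^2\,d\rho_X,\qquad M_R(f)=\sup_{|x|\le R}f(x)^2e^{-|x|^2/2}.$$
For entire $f$ and a unit vector $\omega$, put
$$\psi_\omega(z)=f(Rz\omega)\,e^{-Lz^2/2},\qquad z\in\mathbb C. \tag{1}$$
In one variable we take $\omega=1$ and write $\psi$. Then $\|f\|^2=(2\pi)^{-1/2}R\int_{\mathbb R}\psi^2$, and the window becomes $[-1,1]$.

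Let $v$ be a fixed function with $v(x)\le C-cx^2$ on $\mathbb R$. Polar coordinates and the inequality $Lv\le(L-1)\sup_{\mathbb R}v+v$ give, for $L\ge1$,
$$\psi_\omega^2\le Be^{Lv}\text{ on }\mathbb R\text{ for all }\omega
\quad\Longrightarrow\quad \|f\|^2\le CR^dB\,e^{L\sup_{\mathbb R}v}. \tag{2}$$

### 2.4 Estimation and testing on the window

**Lemma 2.1 (Window regression).** *Let $L=\log n-(3d+2)\log\log n$ and $m=O(\log n)$.*

*(a) Every $p\in V_m$ satisfies $M_R(p)\le C(\log n)^{3d}\|p\|_R^2$.*

*(b) If $m\le(\frac12-\delta)\log n$ for a fixed $\delta>0$, then $\|p\|^2\le2\|p\|_R^2$ on $V_m$.*

*(c) Let $\mathcal K\subset V_m$ be compact and convex, with diameter $O(1)$. There is an estimator $\hat f\in\mathcal K$ such that, whenever $f_{\le m}\in\mathcal K$,*
$$\mathbb E\|\hat f-f_{\le m}\|_R^2\le C(\log n)^d/n+2\|f-f_{\le m}\|^2 .$$

*Proof.* (a) Each point of the window lies in a ball of radius $1/R$ contained in the window. On that ball the Gaussian density varies by a bounded factor. By F1, $|p|$ is at least half its maximum over the ball on a fraction $c(m+1)^{-2d}$ of the ball. Hence $M_R(p)\le C(m+1)^{2d}R^d\|p\|_R^2$.

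(b) The complement of the window has mass $n^{-1+o(1)}$. Hölder's inequality and F2 with $q=2+\varepsilon$ give
$$\|p\|^2-\|p\|_R^2\le(1+\varepsilon)^m\,n^{-\varepsilon/(2+\varepsilon)+o(1)}\|p\|^2 .$$
The factor tends to zero if $1/(2+\varepsilon)>\frac12-\delta$.

(c) Let $D=\dim V_m$. Let $\Phi(x)\in\mathbb R^D$ list the values of a $\|\cdot\|_R$-orthonormal basis of $V_m$, with $\Phi=0$ outside the window. By (a), $|\Phi|^2\le Cn/(\log n)^2$. By F3, the empirical Gram matrix is at least $\frac12I$ except on an event of probability at most $1/n$. On that exceptional event, output any point of $\mathcal K$.

Otherwise, let $\tilde f\in V_m$ be the least-squares fit to the samples in the window. At those samples, $\tilde f-f_{\le m}$ is an orthogonal projection of rank $D$ of the vector $(\xi_i+(f-f_{\le m})(X_i))_i$. Thus $\|\tilde f-f_{\le m}\|_R^2$, restricted to this event, has expectation at most $2D/n+2\|f-f_{\le m}\|^2$.

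Let $\hat f$ be the projection of $\tilde f$ onto $\mathcal K$ in the norm $\|\cdot\|_R$. The projection does not increase the distance to $f_{\le m}$. ∎

**Lemma 2.2 (Two-point bound).** *Let $L=\log n$, and let $g$ be a function of one variable with $n\|g\|_R^2\le\frac14$. If $\mathcal C$ contains $0$ and $x\mapsto g(x_1)$, then $\mathfrak M_n(\mathcal C)\ge\|g\|^2/8$.*

*Proof.* The data laws under $g$ and $g1_{[-R,R]}$ differ in total variation by at most $n\rho_X(|x_1|>R)=O(1/R)$. The laws under $g1_{[-R,R]}$ and $0$ have relative entropy $n\|g\|_R^2/2\le\frac18$. By Pinsker's inequality, they differ by at most $\frac14$.

The laws under $g$ and $0$ therefore have common mass at least $\frac12$. Integrate $\|\hat f\|^2+\|\hat f-g\|^2\ge\|g\|^2/2$ against this common part. ∎

### 2.5 Entire functions of prescribed size

Call $v:\mathbb C\to\mathbb R$ a *profile* if it is subharmonic, locally $\frac12$-Hölder, invariant under conjugation, and equal to $-1$ on $[-1,1]$.

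**Lemma 2.3 (Realizing a profile).** *Fix a profile $v$ and $x_0\in\mathbb R$. For large $L$ there is an entire function $g$, real on $\mathbb R$, with the following properties. With $\psi$ associated to $g$ by (1),*
$$\int_{\mathbb C}\frac{|\psi|^2e^{-Lv}}{(1+|z|^2)^3}\le L^C,\qquad \|g\|_R^2\le L^Ce^{-L},\qquad \|g\|^2\ge L^{-C}e^{Lv(x_0)}. \tag{3}$$

*Proof.* Put $\varepsilon=L^{-2}$. Within a fixed compact set, $Lv$ varies by $O(1)$ on discs of radius $\varepsilon$. Choose a smooth $\chi$ with values in $[0,1]$, supported in $|z-x_0|\le\varepsilon$, equal to $1$ on $|z-x_0|\le\varepsilon/2$, and with $|\nabla\chi|\le C/\varepsilon$.

Apply F5 with the subharmonic weight $Lv+2\log|z-x_0|$. It gives $h$ with $\bar\partial h=\bar\partial\chi$ and
$$\int_{\mathbb C}\frac{|h|^2e^{-Lv}}{|z-x_0|^2(1+|z|^2)^2}\le C\varepsilon^{-2}e^{-Lv(x_0)} .$$
The function $\chi-h$ is entire. In particular $h$ is continuous, and finiteness of the integral forces $h(x_0)=0$.

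Hence $\psi=e^{Lv(x_0)/2}(\chi-h)$ satisfies the first bound in (3), and $\psi(x_0)=e^{Lv(x_0)/2}$. Replacing $\psi(z)$ by $\frac12(\psi(z)+\overline{\psi(\bar z)})$ preserves both facts. Define $g$ by (1).

The mean-value inequality on discs of radius $\varepsilon$ gives $|\psi|^2\le L^Ce^{Lv}$ on a fixed compact set. This proves the second bound. Cauchy's estimate then gives $|\psi'|\le L^Ce^{Lv(x_0)/2}$ on $|z-x_0|\le\varepsilon/2$. So $\psi\ge\psi(x_0)/2$ on a real interval of length $L^{-C}$, which proves the third. ∎

## 3 Theorem A: the minimax exponent for exponential tails

**Definition 3.1 (The exponent).** Let $0<\tau<1$. For $r>\tau$ and odd $k\ge1$, put
$$c_k=\frac1{\cosh2kr-\cosh2\tau},\qquad b_k=c_k\sinh2kr-1,\qquad A(r)=\sum_{k\text{ odd}}c_k .$$
Fix $r$ to be the smallest solution of
$$-\frac{A(r)+rA'(r)}{2\sinh(2\tau)A(r)^2}=1, \tag{4}$$
and write $A=A(r)$. For $|\operatorname{Re}\zeta|<2r$, define
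$$Z(\zeta)=\sum_{k\text{ odd}}c_k\cosh k\zeta,\qquad P(\zeta)=\frac1{2\sinh\zeta}-\sum_{k\text{ odd}}b_k\sinh k\zeta .$$
Let $s_*$ be the unique zero of $P$ in $(0,r)$, and set
$$\gamma(\tau)=1-\frac{2}{A^2\sinh2\tau}\int_0^{s_*}P(s)Z'(s)\,ds. \tag{5}$$

**Theorem A.** *Fix $d\ge1$.*

*(i) If $0<\tau<1$, then $\mathfrak M_n(\mathcal E_\tau)\doteq n^{-\gamma(\tau)}$, and $\tau\le\gamma(\tau)<1$.*

*(ii) If $\tau=1$, then $\mathfrak M_n(\mathcal E_\tau)=n^{-1+o(1)}$.*

*(iii) If $\tau>1$, then $c(\log n)/n\le\mathfrak M_n(\mathcal E_\tau)\le C(\log n)^d/n$.*

*The lower bounds hold already for targets that depend only on $x_1$.*

We first check that Definition 3.1 makes sense. As $r\downarrow\tau$, $A(r)$ has a simple pole with residue $1/(2\sinh2\tau)$, so the left side of (4) tends to $\tau$. As $r\to\infty$, we have $A\sim2e^{-2r}$ and $A'\sim-2A$, so it tends to infinity. A smallest solution therefore exists when $\tau<1$.

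Next,
$$c_k\bigl[\cosh k(2r-\zeta)-\cosh2\tau\cosh k\zeta\bigr]=e^{-k\zeta}-b_k\sinh k\zeta .$$
Summing over odd $k$ gives
$$Z(2r-\zeta)=\cosh(2\tau)Z(\zeta)+P(\zeta),\qquad0<\operatorname{Re}\zeta<2r. \tag{6}$$
Since $b_k=c_k(\cosh2\tau-e^{-2kr})>0$, the function $P$ decreases strictly on $(0,r]$ from $+\infty$. By (6), $P(r)=(1-\cosh2\tau)Z(r)<0$. Thus $s_*$ exists and is unique. The integrand in (5) is positive, so $\gamma(\tau)<1$.

### 3.1 Coefficient decay as growth in the plane

Write $z=x+iy$ and define
$$N_\tau(f)^2=\sum_{k\ge0}e^{2\tau k}\|f_k\|^2,$$
$$Q_\tau(z)=-x^2\tanh\tau+y^2\coth\tau=\frac{|z|^2-\cosh(2\tau)\operatorname{Re}z^2}{\sinh2\tau}.$$

**Lemma 3.2.** *Let $\tau>0$. If $N_\tau(f)<\infty$, then $f$ is entire, and for every unit vector $\omega$,*
$$|f(z\omega)|^2\le(1-e^{-4\tau})^{-d/2}N_\tau(f)^2\,e^{(\operatorname{Re}z^2+Q_\tau(z))/2}. \tag{7}$$
*For an entire function $g$ of one variable,*
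$$N_\tau(g)^2=\frac{1-\tanh\tau}{2\pi\sqrt{\tanh\tau}}\int_{\mathbb C}|g|^2e^{-(\operatorname{Re}z^2+Q_\tau(z))/2} \tag{8}$$
*whenever the integral is finite.*

*Proof.* Inequality (7) is Cauchy–Schwarz followed by Mehler's formula F4 in each coordinate, with parameter $e^{-2\tau}$. The same bound shows that the Hermite series converges locally uniformly.

Identity (8) is due to van Eijndhoven and Meyers (1990); we include a short proof. Let $X$ be standard normal. Let $\eta$ be an independent circular complex Gaussian with $\mathbb E|\eta|^2=q=e^{2\tau}-1$. The right side of (8) equals $\mathbb E|g(X+\eta)|^2$. Expanding in powers of $\eta$ and using $h_k'=\sqrt k\,h_{k-1}$, this is
$$\sum_j\frac{q^j}{j!}\|g^{(j)}\|^2=\sum_k\|g_k\|^2\sum_j\binom kjq^j=N_\tau(g)^2.\qquad∎$$

Up to powers of $L$, membership in $\mathcal E_\tau$ thus corresponds to $|\psi|^2\le e^{LQ_\tau}$. Being undetectable corresponds to $|\psi|^2\le e^{-L}$ on $[-1,1]$. The next proposition constructs the extremal profile for these two constraints.

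### 3.2 The free-boundary problem

**Proposition 3.3.** *Let $0<\tau<1$. There are a profile $v$ and a bounded domain $\Omega\supset[-1,1]$ such that:*

*(a) $v$ is harmonic in $\Omega\setminus[-1,1]$, and $v=Q_\tau$ outside $\Omega$;*

*(b) $v\le Q_\tau$ on $\mathbb C$;*

*(c) $\max_{\mathbb R}v=-\gamma(\tau)$.*

*Proof.* Write $\zeta=s+i\theta$ and $Q=Q_\tau$. In this proof, $k$ runs over the odd positive integers.

*Step 1: the conformal map.* We have $c_k^{-1}=2\sinh(kr+\tau)\sinh(kr-\tau)$. Partial fractions and geometric series give
$$c_k\cosh kr=\sum_{j\text{ odd}}\frac{\sinh j\tau}{\sinh\tau}e^{-jkr},\qquad
c_k\sinh kr=\sum_{j\text{ odd}}\frac{\cosh j\tau}{\cosh\tau}e^{-jkr},$$
$$b_k=2\sum_{j\ge1}\cosh(2j\tau)\,e^{-2jkr}.$$
All the weights are positive. For $y>0$,
$$\sum_ke^{-ky}e^{ik\theta}=\frac{\sinh y\cos\theta+i\cosh y\sin\theta}{2(\cosh^2y-\cos^2\theta)} .$$
On $0<\theta<\pi$, the real part of this expression has negative derivative and the imaginary part is positive. Summing over $j$, we obtain
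$$\partial_\theta\operatorname{Re}Z(r+i\theta)<0,\qquad\operatorname{Im}Z(r+i\theta)>0,\qquad\sum_kb_k\sin k\theta>0 \tag{9}$$
for $0<\theta<\pi$.

Write $Z=G\circ\cosh$, where $G=\sum_kc_kT_k$ and $T_k$ is the Chebyshev polynomial. The function $G$ is holomorphic near the closed ellipse $\{\cosh\zeta:0\le s\le r\}$. By (9) and conjugation symmetry, it is injective on the boundary.

By the argument principle, $G$ maps the ellipse conformally onto a Jordan domain $\Omega_0$. Its derivative is nonzero on the boundary as well, by (9) and $Z'(r)>0$. The map is odd and real on the real axis, and $G(1)=A>0$. Hence $G'>0$ on $[-1,1]$, and $G([-1,1])=[-A,A]$. It also follows that $Z$ maps the rectangle $0<s<r$, $0<\theta<\pi$ onto the upper half of $\Omega_0$.

*Step 2: the harmonic function.* The zeros of $Z'$ cancel the poles of $P$. So $PZ'$ is holomorphic and $i\pi$-periodic on $|s|<2r$. Put
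$$U(\zeta)=\frac2{\sinh2\tau}\operatorname{Re}\int_0^\zeta PZ' .$$
By (9),
$$(PZ')(i\theta)=G'(\cos\theta)\Bigl(\frac12+\sin\theta\sum_kb_k\sin k\theta\Bigr)>0 .$$
Therefore $U$ vanishes on $s=0$, is $i\pi$-periodic, and is positive for small $s>0$.

*Step 3: matching on the free boundary.* On the line $s=r$, we have $\overline{Z(\zeta)}=Z(2r-\zeta)$. By (6), on this line,
$$\partial_\zeta(Q\circ Z)=\frac{(\overline Z-\cosh(2\tau)Z)Z'}{\sinh2\tau}=\frac{PZ'}{\sinh2\tau}=\partial_\zeta U .$$
The gradients agree, so $U-Q\circ Z$ is constant on the line. We compute the constant by averaging over $\theta$.

The mean of $PZ'$ on any vertical line is its constant Fourier coefficient,
$$\frac12\sum_kkc_k(1+b_k)=\frac12\sum_kkc_k^2\sinh2kr=-\frac{A'(r)}4 .$$
So the mean of $U$ on $s=r$ is $-rA'(r)/(2\sinh2\tau)$.

The means of $|Z|^2$ and $Z^2$ on $s=r$ are $\frac12\sum_kc_k^2\cosh2kr$ and $\frac12\sum_kc_k^2$. So the mean of $Q\circ Z$ is $A/(2\sinh2\tau)$. By (4), $U-Q\circ Z=A^2$ on $s=r$.

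Define
$$u(Z(\zeta))=U(\zeta)-A^2\quad(0\le s\le r),\qquad u=Q\quad\text{outside }\Omega_0 .$$
This function equals $-A^2$ on $[-A,A]$ and is harmonic in the rest of $\Omega_0$. It is $C^1$ across the smooth curve $\partial\Omega_0$, and $\Delta Q>0$. Hence it is subharmonic off $[-A,A]$.

Near $[-A,A]$, Step 2 gives $u\ge-A^2$, so the sub-mean inequality holds on that segment too. Thus $u$ is subharmonic on $\mathbb C$. It is even and invariant under conjugation. It is locally $\frac12$-Hölder because $\operatorname{arccosh}\circ\,G^{-1}$ is $\frac12$-Hölder on each closed half of $\Omega_0$.

*Step 4: the obstacle inequality.* At the point $z=Z(\zeta)$,
$$\partial_y(Q-u)=\frac{2H(\zeta)}{\sinh2\tau},\qquad H=\operatorname{Im}\bigl[(1+\cosh2\tau)Z+P\bigr].$$
The function $H$ is harmonic in the rectangle of Step 1. Its boundary behaviour is as follows.

- It vanishes on $\theta=0$ and $\theta=\pi$, where $Z$ and $P$ are real.
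- It vanishes on $s=r$, by (6).
- It is negative on $s=0$, by (9).
- At the corners $0$ and $i\pi$, it equals $\operatorname{Im}(2\sinh\zeta)^{-1}+o(1)$, and $\operatorname{Im}(2\sinh\zeta)^{-1}\le0$ in the rectangle.

The maximum principle gives $H\le0$. Starting from any point in the upper half of $\Omega_0$, move upward until first reaching $\partial\Omega_0$. Along this segment $Q-u$ is nonincreasing, and it ends at $0$. Hence $u\le Q$ there, and everywhere by symmetry and continuity.

*Step 5: rescaling.* Put $v(z)=u(Az)/A^2$ and $\Omega=\Omega_0/A$. Since $Q$ is homogeneous of degree two, $v$ is a profile satisfying (a) and (b).

On the positive real axis, $v$ is constant up to $1$. It increases up to $Z(s_*)/A$ and decreases afterwards. Its maximum is $-1+U(s_*)/A^2=-\gamma(\tau)$. ∎

### 3.3 Stability of extrapolation

**Proposition 3.4.** *Let $0<\tau<1$ and $L\ge1$. Every polynomial $p$ on $\mathbb R^d$ satisfies*
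$$\|p\|^2\le CR^de^{-\gamma(\tau)L}\bigl(N_\tau(p)^2+e^LM_R(p)\bigr).$$

*Proof.* Let $B=(1-e^{-4\tau})^{-d/2}N_\tau(p)^2+e^LM_R(p)$. By (7), $|\psi_\omega|^2\le Be^{Lv}$ outside $\Omega$. The same inequality holds on $[-1,1]$ by the definition of $M_R$.

The function $\log|\psi_\omega|^2-Lv$ is subharmonic in $\Omega\setminus[-1,1]$. By the maximum principle, the inequality holds everywhere. Apply (2). ∎

### 3.4 Proof of Theorem A

*Upper bound in (i).* Use Lemma 2.1 with $m=\lceil(\log n)/(2\tau)\rceil$ and $\mathcal K=V_m\cap\mathcal E_\tau$. Then $\|f-f_{\le m}\|^2\le C/n$. The error $p=\hat f-f_{\le m}$ satisfies
$$N_\tau(p)^2\le4(m+1),\qquad e^L\,\mathbb EM_R(p)\le(\log n)^C .$$
Proposition 3.4 gives $\mathbb E\|\hat f-f\|^2\le(\log n)^Cn^{-\gamma(\tau)}$.

*Lower bound in (i).* Let $L=\log n$. Apply Lemma 2.3 to the profile of Proposition 3.3, at a real maximizer $x_0$.

Put $\tau'=\tau-1/L$. Then $Q_{\tau'}\ge Q_\tau+c|z|^2/L$. Since $v\le Q_\tau$,
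$$e^{-LQ_{\tau'}}\le Ce^{-Lv}(1+|z|^2)^{-3}.$$
By (3) and (8), $N_{\tau'}(g)\le L^C$.

Let $p=g_{\le m}$ with $m=\lceil L/\tau\rceil$. Then $N_\tau(p)\le e^{m/L}N_{\tau'}(g)\le L^C$ and $\|g-p\|^2\le L^Cn^{-2}$. Together with (3), this gives
$$\|p\|_R^2\le L^C/n,\qquad\|p\|^2\ge L^{-C}n^{-\gamma(\tau)} .$$
After division by a sufficiently large fixed power of $L$, the polynomial $p$ lies in $\mathcal E_\tau$ and satisfies the hypothesis of Lemma 2.2. The lower bound follows.

*The remaining upper bounds.* For $m\le(\frac12-\delta)\log n$, Lemma 2.1(b) and (c) give
$$\mathfrak M_n(\mathcal E_\tau)\le C\bigl((\log n)^d/n+e^{-2\tau m}\bigr).$$
For $\tau>1$, take $m=\lceil(\log n)/(2\tau)\rceil$. For $\tau\le1$, take $m=\lfloor(\frac12-\delta)\log n\rfloor$ and let $\delta\downarrow0$. This gives $\mathfrak M_n(\mathcal E_\tau)\le n^{-\tau+o(1)}$, which proves the upper bound in (ii) and the inequality $\gamma(\tau)\ge\tau$.

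*The remaining lower bounds.* The functions
$$\frac1{2\sqrt n}\sum_{k\le(\log n)/(2\tau)}\pm h_k(x_1)$$
lie in $\mathcal E_\tau$. Changing one sign changes the data law by relative entropy $\frac12$. Assouad's lemma F6 gives risk at least $c(\log n)/n$. ∎

## 4 Theorem B: the sample threshold for polynomial targets

For $\alpha>0$, put
$$\eta(\alpha)=-1+\tfrac12(\alpha\cosh\alpha-\sinh\alpha).$$
This function increases from $-1$ to $\infty$. Let $\alpha_*\approx1.663$ be its zero, and let
$$K_*=\exp(2/\cosh\alpha_*)\approx2.08 .$$

**Theorem B.** *Fix $d\ge1$ and $\alpha>0$, and let $m/\log n\to\frac12\cosh\alpha$.*

*(i) If $\alpha<\alpha_*$, then $\mathfrak M_n(\mathcal U_m)=n^{\eta(\alpha)+o(1)}$.*

*(ii) If $\alpha>\alpha_*$, then $\mathfrak M_n(\mathcal U_m)\ge\frac18$.*

*Consequently, for fixed $\varepsilon\in(0,1)$ and $m\to\infty$, the risk tends to zero when $n\ge(K_*+\varepsilon)^m$. It stays at least $\frac18$ when $n\le(K_*-\varepsilon)^m$.*

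### 4.1 The polynomial profile

Define
$$v_\alpha(\cosh\zeta)=-1+\operatorname{Re}\bigl(\zeta\cosh\alpha-\tfrac12\sinh2\zeta\bigr),\qquad\operatorname{Re}\zeta\ge0 .$$
This function equals $-1$ on $[-1,1]$ and is harmonic elsewhere. At $\zeta=i\theta$, its derivative in $\operatorname{Re}\zeta$ is $\cosh\alpha-\cos2\theta>0$. As in Step 3 above, it is a profile.

Its maximum on $\mathbb R$ is $\eta(\alpha)$, attained at $\zeta=\alpha/2$. At infinity,
$$v_\alpha(z)=\cosh\alpha\,\log|z|-\operatorname{Re}z^2+O(1). \tag{10}$$

### 4.2 Proof of Theorem B

*Upper bound.* Fix $\alpha'>\alpha$. Use Lemma 2.1 with $\mathcal K=\mathcal U_m$, and put $p=\hat f-f$.

For large $n$ we have $2m\le L\cosh\alpha'$. By (10), $\log|\psi_\omega|^2-Lv_{\alpha'}$ is bounded above at infinity. It is subharmonic off $[-1,1]$, so it is bounded by its supremum on that segment. Hence
$$|\psi_\omega|^2\le e^LM_R(p)\,e^{Lv_{\alpha'}} .$$
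By (2) and Lemma 2.1, $\mathbb E\|p\|^2\le n^{\eta(\alpha')+o(1)}$. Let $\alpha'\downarrow\alpha$.

*Lower bound.* Fix $0<\alpha'<\alpha$ and let $L=\log n$. Apply Lemma 2.3 to $v_{\alpha'}$ at a real maximizer. By (3) and (10),
$$\int_{|z|>2}|g(Rz)|^2\,|z|^{-L\cosh\alpha'-6}<\infty .$$
Powers of $z$ are orthogonal on circles. So $g$ is a polynomial of degree less than $\frac12L\cosh\alpha'+2$, which is at most $m$.

Multiply $g$ by $\min(L^{-C},1/\|g\|)$ with $C$ large. Lemma 2.2 gives
$$\mathfrak M_n(\mathcal U_m)\ge\tfrac18\min\bigl(1,L^{-C'}n^{\eta(\alpha')}\bigr).$$
Taking $\alpha'$ close to $\alpha$ proves (i) and (ii). The last assertion follows because the minimax risk is nonincreasing in $n$. ∎

## 5 Theorem C: the logarithmic rate for polynomial tails

**Theorem C.** *For fixed $d\ge1$ and $\beta>1/2$,*
$$c(\log n)^{1-2\beta}\le\mathfrak M_n(\mathcal B_\beta)\le C(\log n)^{1-2\beta}.$$
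*The lower bound also holds with noiseless labels.*

### 5.1 A bump outside the window

**Lemma 5.1.** *For $R\ge1$ there is a smooth $g$, supported in $[R,R+1/R]$, with $\|g\|=1$ and*
$$|\langle g,h_k\rangle|\le CR^{2\beta-1}(k+1)^{-\beta}\qquad\text{for all }k\ge0.$$

*Proof.* Let $\varphi$ be the standard normal density, $e_k=h_k\sqrt\varphi$, and $\nu=k+\frac12$. Then $\mathcal Le_k=\nu e_k$, where $\mathcal L=-\partial_x^2+x^2/4$.

The function $E=(e_k')^2+(\nu-x^2/4)e_k^2$ has derivative $-xe_k^2/2$. Also $E(0)\le C\sqrt\nu$, because $h_{2j}(0)^2=\binom{2j}j4^{-j}$ and $h_k'=\sqrt k\,h_{k-1}$. Hence
$$|e_k'|\le C\nu^{1/4}\ \text{ on }[0,2\sqrt\nu],\qquad|e_k|\le C\nu^{-1/4}\ \text{ on }[0,\sqrt\nu].$$
For $x>2\sqrt\nu$, the product $e_ke_k'$ is nondecreasing and tends to zero, so it is nonpositive. Then $((e_k')^2)'=2(x^2/4-\nu)e_ke_k'\le0$. The bound on $e_k'$ thus holds on all of $[0,\infty)$.

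Fix $\chi\in C_c^\infty(0,1)$ with $\int(\chi')^2=1$. Put
$$\Psi(x)=\sqrt R\,\chi'(R(x-R)),\qquad g=\Psi/\sqrt\varphi .$$
Then $\|g\|=1$ and $\langle g,h_k\rangle=\int\Psi e_k$.

If $\nu\le4R^2$, one integration by parts gives
$$|\langle g,h_k\rangle|\le CR^{-3/2}\nu^{1/4}\le C/R .$$
If $\nu>4R^2$, fix an integer $J\ge\beta$. The support of $\Psi$ lies in $[0,\sqrt\nu]$, and $\int|\mathcal L^J\Psi|\le CR^{2J-1/2}$. Therefore
$$|\langle g,h_k\rangle|=\nu^{-J}\Bigl|\int(\mathcal L^J\Psi)e_k\Bigr|\le CR^{-1}(R^2/\nu)^J .$$
In both cases the bound is at most $CR^{-1}(R^2/\nu)^\beta$. ∎

### 5.2 Proof of Theorem C

For the upper bound, apply Lemma 2.1(b) and (c) with $m=\lfloor\frac14\log n\rfloor$ and $\mathcal K=V_m\cap\mathcal B_\beta$. The squared tail is at most $Cm^{1-2\beta}$.

For the lower bound, take $R=\sqrt{2\log n}$ in Lemma 5.1. The function $cR^{1-2\beta}g$ lies in $\mathcal B_\beta$ and vanishes on the window, so Lemma 2.2 applies. With probability tending to one, this function vanishes at every sample. The two-point argument therefore needs no label noise. ∎

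## 6 Theorem D: the exponent of the entropy-regularized network

In this section $d=1$ and $t=\tanh\tau$. The activation is the centered sigmoid $\sigma(z)=(1+e^{-z})^{-1}-\frac12$. The reference law is the Gaussian initialization $\mu_0=\mathcal N(0,I_3)$. For a law $\mu$ on parameters $(w,b,a)$, put
$$f_\mu(x)=\int a\,\sigma(wx+b)\,d\mu,\qquad\mathrm{KL}(\mu)=\mathrm{KL}(\mu\|\mu_0).$$
Let $\mu_\lambda$ and $\hat\mu_\lambda$ minimize, respectively,
$$\frac12\|f_\mu-f\|^2+\lambda\,\mathrm{KL}(\mu)\qquad\text{and}\qquad\frac1{2n}\sum_{i=1}^n(f_\mu(X_i)-f(X_i))^2+\lambda\,\mathrm{KL}(\mu).$$
The first is the population objective of Xodarev (2026), up to an additive constant. The second is its empirical version with noiseless labels.

Sublevel sets of $\mathrm{KL}$ are weakly compact and have bounded second moments, so both losses are continuous on them. Hence minimizers exist, and they are unique by strict convexity.

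Define the target
$$f^\tau(x)=(1+e^{-2\tau})^{-1/2}\,e^{(1-t)x^2/4}.$$
By F4 with parameter $ie^{-\tau}$, its Hermite coefficients are $(ie^{-\tau})^kh_k(0)$. Thus $f^\tau\in\mathcal E_\tau$.

**Theorem D.** *Let $\tau>0$.*

*(i) For small $\lambda$,*
$$(\log\tfrac1\lambda)^{-C}\lambda^{\tanh\tau}\le\sup_{f\in\mathcal E_\tau}\|f_{\mu_\lambda}-f\|^2\le(\log\tfrac1\lambda)^{C}\lambda^{\tanh\tau}.$$
*The lower bound holds for the single target $f^\tau$.*

*(ii) For $f\in\mathcal E_\tau$ and $\lambda=1/n$, with probability tending to one uniformly in $f$,*
$$\|f_{\hat\mu_\lambda}-f\|^2\le(\log n)^Cn^{-\tanh\tau}.$$

*(iii) For $f=f^\tau$, with probability tending to one,*
$$\inf_{\lambda>0}\|f_{\hat\mu_\lambda}-f\|^2\ge(\log n)^{-C}n^{-\tanh\tau}.$$

### 6.1 Entropy bounds the height of the network

The entropy inequality applied to $a^2/4$ gives $\int a^2d\mu\le4\,\mathrm{KL}(\mu)+2\log2$. Write $\mathrm{TV}$ for the total variation of a function on $\mathbb R$. Since $|\sigma|\le\frac12$ and $\mathrm{TV}(\sigma)=1$,
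$$\sup|f_\mu|^2+\mathrm{TV}(f_\mu)^2\le C(1+\mathrm{KL}(\mu)). \tag{11}$$

**Lemma 6.1.** *If $R$ is large and $\mathrm{KL}(\mu)\le R^{C_0}e^{(1-t)L}$, then $\|f_\mu-f^\tau\|^2\ge R^{-C}e^{-tL}$.*

*Proof.* Put $R_1^2=R^2+C_1\log R$. For large $C_1$, (11) gives $|f_\mu|\le f^\tau/2$ on $[R_1,\infty)$. So the squared error is at least
$$c\int_{R_1}^\infty e^{-tx^2/2}\,dx\ge R^{-C}e^{-tL}.\qquad∎$$

### 6.2 Exact representation on the window

**Lemma 6.2.** *Every real Schwartz function $g$ equals $f_\nu$ for a law $\nu$ with*
$$\mathrm{KL}(\nu)\le C\Bigl(1+\sum_{j=0}^2\|x^jg'\|_{H^9(\mathbb R)}^2\Bigr).$$

*Proof.* Let $W$ have density $3w^{-4}$ on $[1,\infty)$. Let $S$ be independent of $W$, with density $q(s)=\frac2\pi(1+s^2)^{-2}$.

The function $\kappa(x)=\mathbb E[W\sigma'(Wx)]$ is an even probability density with all moments finite. Its Fourier transform has bounded derivatives of every order, and
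$$\hat\kappa(\xi)=\mathbb E\,\frac{\pi\xi/W}{\sinh(\pi\xi/W)}\ge c\,\mathbb P(W\ge|\xi|)\ge c(1+|\xi|)^{-3}.$$
So all derivatives of $1/\hat\kappa$ grow polynomially, and those of order at most two are $O((1+|\xi|)^9)$.

Define a real Schwartz function $F$ by $\hat F=\widehat{g'}/\hat\kappa$. Then $F*\kappa=g'$ and $\int F=0$. Plancherel's theorem gives
$$\int F^2/q\le C\sum_{j=0}^2\|x^jg'\|_{H^9}^2 .$$

Let $\nu$ be the law of $(w,b,a)$, where $(w,b)=(W,-WS)$ and, given $(W,S)$, $a\sim\mathcal N(F(S)/q(S),1)$. Then
$$f_\nu(x)=\int F(s)\,\mathbb E\sigma(W(x-s))\,ds .$$
Thus $f_\nu'=g'$ and $f_\nu(-\infty)=-\frac12\int F=0$, so $f_\nu=g$.

The law of $(w,b)$ does not depend on $g$. It has a bounded density and finite second moments, and hence finite entropy relative to the Gaussian. The chain rule gives $\mathrm{KL}(\nu)=C+\frac12\int F^2/q$. ∎

**Proposition 6.3.** *For $f\in\mathcal E_\tau$ and large $R$, there is a law $\nu_R$ such that $f_{\nu_R}=f$ on $[-R,R]$ and*
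$$\mathrm{KL}(\nu_R)\le R^Ce^{(1-t)L},\qquad\|f_{\nu_R}-f\|^2\le R^Ce^{-tL}.$$

*Proof.* Given $z$, apply (7) with $\tau'=\tau-\tau/(2+2|z|^2)$. We have $N_{\tau'}(f)^2\le C(1+|z|^2)$ and $Q_{\tau'}(z)\le Q_\tau(z)+C$. Hence
$$|f(x+iy)|^2\le C(1+x^2)\,e^{(1-t)x^2/2},\qquad|y|\le1. \tag{12}$$

Choose a smooth cutoff $0\le\chi\le1$, equal to $1$ on $[-R,R]$, supported in $|x|\le R+1/R$, and with $|\chi^{(j)}|\le C_jR^j$. Apply Cauchy's estimate on discs of radius $1/R$. By (12), the function $\chi f$ and its first ten derivatives are bounded by $R^Ce^{(1-t)L/2}$.

Lemma 6.2 applied to $\chi f$ gives $\nu_R$ and the entropy bound. The error bound follows by integrating (12) over $|x|>R$ against $\rho_X$. ∎

### 6.3 Proof of Theorem D

(i) Take $L=\log(1/\lambda)$. Comparison with $\nu_R$ shows that the minimal objective is at most $R^C\lambda^t$. This proves the upper bound. It also gives $\mathrm{KL}(\mu_\lambda)\le R^Ce^{(1-t)L}$, so Lemma 6.1 proves the lower bound.

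(ii) Take $L=\log n$ and put $g=f_{\hat\mu_\lambda}-f_{\nu_R}$. The empirical objective of $\nu_R$ has expectation at most $L^Cn^{-t}$. By Markov's inequality, it is at most $L^{C+1}n^{-t}$ with probability at least $1-1/L$. On that event, minimality of $\hat\mu_\lambda$ and (11) give
$$\sum_ig(X_i)^2+\mathrm{TV}(g)^2\le L^{C'}n^{1-t}. \tag{13}$$

The sample divides $\mathbb R$ into $n+1$ intervals. With $\delta=3L/n$, they all have Gaussian mass at most $\delta$, except with probability at most $(n+1)(1-\delta)^n\to0$. On each interval, $|g|$ is bounded by its absolute value at a sample endpoint plus its variation there. Summing over the intervals gives
$$\|g\|^2\le\delta\Bigl(4\sum_ig(X_i)^2+2\,\mathrm{TV}(g)^2\Bigr).$$
Combine this with (13) and the error bound in Proposition 6.3.

(iii) Again take $L=\log n$. With probability $1-O(1/R)$, every sample lies in $[-R,R]$. On this event $\nu_R$ has zero empirical loss. Hence $\mathrm{KL}(\hat\mu_\lambda)\le\mathrm{KL}(\nu_R)$ simultaneously for all $\lambda>0$. Apply Lemma 6.1. ∎

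## 7 Rates and target functions

### 7.1 Comparison table

The table is for $d=1$. Non-integer powers of $n$ are shown without logarithmic factors. The value $0.72$ is a numerical evaluation of (4) and (5), with $r\approx0.75$ and $s_*\approx0.5$; it is not used in any proof.

| Class | Rate stated in Xodarev (2026) | Minimax rate, noisy labels | Regularized network, noiseless labels |
|---|---|---|---|
| $\mathcal E_\tau$, $\tau>1$ | $(\log n)^3/n$ | $(\log n)/n$ | $n^{-\tanh\tau}$ |
| $\mathcal E_1$ | $(\log n)^3/n$ | $n^{-1+o(1)}$ | about $n^{-0.76}$ |
| $\mathcal E_{1/2}$ | $(\log n)^3/n$ | about $n^{-0.72}$ | about $n^{-0.46}$ |
| $\mathcal B_\beta$, $\beta>1$ | $n^{-\beta/(\beta+1)}$ | $(\log n)^{1-2\beta}$ | at least $c(\log n)^{1-2\beta}$ |

### 7.2 Bounded targets with finite Barron norm

The source also assumes that the labels have all moments and that the target has finite Barron norm. These qualitative conditions do not remove the obstructions.

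Let $p\in\mathcal E_\tau$ be a polynomial in one variable. By (8) and dominated convergence, $N_\tau(pe^{-\delta x^2}-p)\to0$ as $\delta\downarrow0$. So $(1-\varepsilon)pe^{-\delta x^2}\in\mathcal E_\tau$ for small $\delta$, and functions of this form are dense in $\mathcal E_\tau$. They are bounded. By Lemma 6.2, they are sigmoid networks with $\int|a|\,d\nu<\infty$.

The two-point bound in Theorem A(i) survives a small $L^2$ perturbation, so it holds for these targets. The supremum in Theorem D(i) is also unchanged, because $f\mapsto f_{\mu_\lambda}$ is the proximal map of a convex functional and hence is $1$-Lipschitz. The hard target in Theorem C is already smooth and compactly supported.

Our lower bounds concern rates that are uniform over a coefficient class. They do not exclude faster rates whose constants depend on the supremum or the Barron norm of the target.

### 7.3 A sparse dictionary attains the optimal rate

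For $d=1$, the estimator of Theorem A has degree $m=O(\log n)$. It can be approximated arbitrarily well in $L^2(\rho_X)$ by $m+1$ sigmoid neurons, using the construction of Mhaskar (1996).

Choose $b$ with $\sigma^{(j)}(b)\ne0$ for all $j\le m$. The divided difference of $w\mapsto\sigma(wx+b)$ at $0,h,\dots,jh$ converges to $x^j\sigma^{(j)}(b)/j!$ as $h\to0$, and it is dominated by $C_j|x|^j$.

So $O(\log n)$ atoms suffice for the minimax rate, in agreement with the dictionary size proposed in the source. By Theorem D, the entropy penalty does not select a network of that accuracy.

## 8 Open problems and outlook

### 8.1 Logarithmic factors

Theorem A(i) determines the power of $n$ but not the power of $\log n$. The precise behaviour at $\tau=1$ is also open.

### 8.2 Networks trained on noisy labels

Theorem A bounds the network from below when the labels are noisy. Theorem D identifies its exponent only for population and noiseless losses, and only at the minimizer. The exact exponent with label noise or early stopping remains to be found.

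### 8.3 Growing dimension

All constants here are for fixed $d$. For a single-index target with unknown direction and $d$ growing with $n$, errors in the direction are amplified in the tails. The joint rate in $(n,d,\tau)$ is open.

## Appendix A. Auxiliary results

**F1 (Markov's inequality on a ball; Kellogg, 1928).** If $p\in V_m$ and $B$ is a Euclidean ball of radius $\varrho$, then $\sup_B|\nabla p|\le m^2\varrho^{-1}\sup_B|p|$.

**F2 (Hypercontractivity; Janson, 1997, Chapter 5).** If $p\in V_m$ and $q\ge2$, then $\|p\|_{L^q(\rho_X)}\le(q-1)^{m/2}\|p\|$.

**F3 (Matrix Chernoff bound; Tropp, 2012).** Let $\Phi_1,\dots,\Phi_n\in\mathbb R^D$ be independent and identically distributed, with $\mathbb E\Phi_i\Phi_i^\top=I$ and $|\Phi_i|^2\le\Lambda$. Then
$$\mathbb P\Bigl(\lambda_{\min}\Bigl(\frac1n\sum_i\Phi_i\Phi_i^\top\Bigr)\le\frac12\Bigr)\le De^{-n/(8\Lambda)} .$$

**F4 (Mehler's formula).** For complex $z,z',\varrho$ with $|\varrho|<1$,
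$$\sum_{k\ge0}\varrho^kh_k(z)h_k(z')=(1-\varrho^2)^{-1/2}\exp\frac{2\varrho zz'-\varrho^2(z^2+z'^2)}{2(1-\varrho^2)} .$$

**F5 (Hörmander, 1990, Theorem 4.4.2).** Let $\phi$ be subharmonic on $\mathbb C$, and suppose that $\int|g|^2e^{-\phi}<\infty$. There is a solution of $\bar\partial h=g$ with
$$\int_{\mathbb C}|h|^2e^{-\phi}(1+|z|^2)^{-2}\le\int_{\mathbb C}|g|^2e^{-\phi}.$$

**F6 (Assouad's lemma; Tsybakov, 2009, Theorem 2.12).** Consider data laws indexed by $\{\pm1\}^M$. Suppose that any two whose indices differ in one coordinate have relative entropy at most $\frac12$. Then every estimator of the index has worst-case expected Hamming error at least $M/4$.

## References

- D. Batenkov, L. Demanet and H. N. Mhaskar (2019). Stable soft extrapolation of entire functions. *Inverse Problems* 35.
- R. J. Berman (2009). Bergman kernels for weighted polynomials and weighted equilibrium measures of $\mathbb C^n$. *Indiana Univ. Math. J.* 58.
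- A. Cohen, M. A. Davenport and D. Leviatan (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.* 13.
- A. Cohen and G. Migliorati (2017). Optimal weighted least-squares methods. *SMAI J. Comput. Math.* 3.
- P. J. Davis (1974). *The Schwarz Function and Its Applications*. Mathematical Association of America.
- L. Demanet and A. Townsend (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.* 19.
- S. J. L. van Eijndhoven and J. L. H. Meyers (1990). New orthogonality relations for the Hermite polynomials and related Hilbert spaces. *J. Math. Anal. Appl.* 146.
- Y. K. Golubev, B. Y. Levit and A. B. Tsybakov (1996). Asymptotically efficient estimation of analytic functions in Gaussian noise. *Bernoulli* 2.
- Y. Grabovsky and N. Hovsepyan (2020). Explicit power laws in analytic continuation problems via reproducing kernel Hilbert spaces. *Inverse Problems* 36. arXiv:1907.13325.
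- L. Hörmander (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd edition. North-Holland.
- S. Janson (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- O. D. Kellogg (1928). On bounded polynomials in several variables. *Math. Z.* 27.
- H. N. Mhaskar (1996). Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation* 8.
- R. Pathak, M. J. Wainwright and L. Xiao (2024). Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Ann. Statist.* 52.
- E. B. Saff and V. Totik (1997). *Logarithmic Potentials with External Fields*. Springer.
- T. Tang and T. Zhou (2014). On discrete least square projection in unbounded domain with random evaluations and its application to parametric uncertainty quantification. arXiv:1403.6579.
- J. A. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
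- A. B. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- A. Xodarev (2026). Feature learning in wide neural networks under $\mu$P: identifiability and sparse-dictionary decomposition of the mean-field limit. arXiv:2605.24710.
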